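# LIMITS OF CROSS-RESOLUTION TRANSFER IN FEEDFORWARD SPIKING NETWORKS: FROM EXPONENTIAL COST TO A SQUARE-ROOT THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cross-resolution transfer replaces a spiking teacher by a student with coarser neurons and matches their representations block by block. We ask how much additional width makes up for the lost time steps. We consider feedforward networks of width $n$ with clipped ReLU blocks and binary spike inputs. Students keep the same depth, use full-precision weights, and are judged by mean squared error at every block. The standard replacement of a $T$-step neuron by $t$-step neurons multiplies the width by about $2^{T-t}$. We prove that this exponential cost is essentially unavoidable until $2^T$ reaches $\sqrt n$, and that it then stops. Up to factors polynomial in $T$ and $\log n$, the worst-case optimal width factor is
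$$1+\frac{\min\{2^T,\sqrt n\}}{2^t}.$$
The lower bound holds for one explicit block and every neuron with $2^t$ levels. The upper bound holds for all weights, depths and input distributions. It lets each block read all neuron outputs of the preceding block, and it uses either phase-weight neurons with free parameters or uniform neurons with at most $n^{1/4}$ levels. In particular, for one-step neurons, about $n^{3/2}$ neurons per block are necessary and sufficient at any inverse-polynomial accuracy finer than $n^{-1/2}$.

## 1 INTRODUCTION

A converted spiking network represents each activation by a short spike train (Stöckl & Maass, 2021; Xing et al., 2025; Zheng et al., 2026). Shorter trains are cheaper, but they add error in every block. Anonymous (2026) shows how these errors enter a convergence bound for forward-only fine-tuning. That work then proposes to fine-tune at high resolution and to align a limited-resolution student with the resulting teacher, one block at a time.

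It is not clear how far this transfer can be improved. Better alignment might remove much of the remaining error, or the student might lack the neurons to do so. Adding neurons certainly helps, since $2^{T-t}$ shifted copies of a $t$-step neuron, up to a constant factor, imitate a $T$-step neuron. Under this construction each lost time step doubles the width. Threshold-circuit arithmetic avoids the exponential cost, but the simulation of Vardi & Shamir (2020) triples the depth, and so gives up the layer-by-layer correspondence on which alignment relies.

We determine the cost at equal depth for feedforward blocks with binary spike inputs. The answer changes at $T\approx\frac12\log_2 n$. Below this point, a small change of the input moves all reference activations, while a spiking threshold rarely notices it. The student therefore needs many thresholds. Above this point, the student can compute the digits of each activation separately. Randomized rounding makes each digit fluctuate over only about $\sqrt n$ values, however many digits are requested.

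The paper makes three contributions:

- We give an explicit block on which $kn$ neurons with $m$ levels have root mean squared error $\Omega(1/(km\log km))$ whenever $km\log km$ is below a constant multiple of $\sqrt n$. This holds for all student weights and neuron parameters, and hence for every alignment procedure.
- We construct equal-depth students whose error in every block is no larger than the guarantee for $T$-step neurons. Their width factor is $1+\sqrt n/m$, up to a polynomial in $T$ and $\log n$. The neurons are phase-weight neurons with free parameters, or uniform neurons with $m\le n^{1/4}$.
- We combine these bounds into a law that is tight up to such polynomial factors. We also show that its saturation requires passing on more than the aligned $n$-dimensional representation.

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 PRELIMINARIES

### 2.1 Spike Coding and Neuron Resolution

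A neuron maps a real input to its output summed over time. We say that it *has $m$ levels*, where $m\ge2$, if the real line splits into at most $m$ intervals on which this map is constant. Our lower bounds use only this property. Our constructions use the following two families.

**Phase-weight neurons.** Starting from the input $V_1$, a $t$-step neuron computes
$$q_\tau=\mathbb I\{V_\tau\ge\vartheta_\tau\},\qquad V_{\tau+1}=V_\tau-r_\tau q_\tau,\qquad \tau=1,\dots,t,\tag{1}$$
and outputs $\sum_\tau w_\tau q_\tau$. Each spike pattern arises from an interval of inputs, so the neuron has $m=2^t$ levels. As in Stöckl & Maass (2021), the parameters $(\vartheta_\tau,r_\tau,w_\tau)$ are free. Zheng et al. (2026) and Anonymous (2026) restrict them to geometric sequences. For $t=1$ the neuron is an ordinary threshold gate.

**Uniform neurons.** Up to scaling, the summed output of the multi-level neuron of Xing et al. (2025) is
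$$G_m(u)=\sum_{j=1}^{m-1}\mathbb I\{u\ge j\}.\tag{2}$$
Choosing $\vartheta_\tau=r_\tau=w_\tau=2^{t-\tau}$ in Equation 1 gives $G_{2^t}$.

We call a neuron family *admissible* if it consists either of all $t$-step phase-weight neurons, with $m=2^t$, or of the single neuron $G_m$ with $2\le m\le n^{1/4}$.

### 2.2 Reference Network and Teacher

Throughout, $n\ge2$ and $T\ge1$ are integers and
$$\lambda:=T+\log_2 n.$$
The input $x$ is a binary vector with at most $nT$ entries, drawn from an arbitrary distribution. It encodes $h_0\in\mathbb R^n$ through a given linear map. One example is the $T$-step code $h_{0,i}=\sum_{\tau=1}^T2^{-\tau}x_{i,\tau}$. The reference network computes
$$h_\ell=f_\ell(h_{\ell-1}):=\sigma(W_\ell h_{\ell-1}+b_\ell)\in\mathbb R^n,\qquad \ell=1,\dots,L,\tag{3}$$
where $\sigma(u)=\min\{1,\max\{0,u\}\}$ acts coordinatewise. The $T$-step teacher replaces $\sigma(u)$ by $2^{-T}G_{2^T}(2^Tu)$, which differs from it by at most $2^{-T}$.

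For a random vector $v\in\mathbb R^n$, write $\|v\|_{\rm rms}=(\mathbb E\|v\|^2/n)^{1/2}$. The symbols $c$ and $C$ denote positive absolute constants.

## 3 TRANSFER ACROSS NEURON RESOLUTIONS: LOWER AND UPPER BOUNDS

### 3.1 Problem Setup

**Students.** A student with *width factor* $k\in\{1,2,\dots\}$ has $L$ blocks, each a single layer of at most $kn$ neurons. The neuron inputs in block $\ell$ are affine functions of the neuron outputs of block $\ell-1$, or of $x$ when $\ell=1$. The representation $s_\ell\in\mathbb R^n$ is an affine function of the neuron outputs of block $\ell$, and $s_0=h_0$. All weights are real numbers. Keeping the teacher's backbone is a special case of $k=1$.

**Effective resolution.** A student has *effective resolution $T$* if
$$\|s_\ell-f_\ell(s_{\ell-1})\|_{\rm rms}\le2^{-T}\qquad\text{for every }\ell.\tag{4}$$
The $T$-step teacher satisfies this condition. The quantity $\|s_\ell-f_\ell(s_{\ell-1})\|^2$ is the newly introduced error $B_\ell$ in Lemma 3.1 of Anonymous (2026).

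**Optimal width.** For a neuron family, let $k^\star$ be the least $k$ such that every reference network of width $n$, with every input code and input distribution, has a student of width factor $k$ and effective resolution $T$.

### 3.2 Theoretical Analysis

We begin with the obstruction.

**Theorem 3.1 (Lower bound for one block).** *For every $n$ there are a reference block with $\|W_1\|_2=1$ and a distribution on at most $n$ input spikes with the following property. Suppose a student with $m$-level neurons and width factor $k$ satisfies $\|s_1-f_1(s_0)\|_{\rm rms}\le\alpha$, where $\alpha>0$. If $Y:=\min\{1/\alpha,\sqrt n\}\ge2^{14}$, then*
$$km\ge\frac{cY}{\log_2Y}.\tag{5}$$

The bound stops growing at $\alpha=n^{-1/2}$. The next theorem shows that the true cost also stops growing there, apart from logarithmic factors.

**Theorem 3.2 (Equal-depth transfer at any target resolution).** *Fix an admissible family with $m$ levels. For every reference network, of any depth and with any weights, and every input distribution, there is a student with effective resolution $T$ and width factor*
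$$k\le C\lambda^{7/2}\left(1+\frac{\sqrt n}{m}\right).\tag{6}$$

**Corollary 3.1 (Resolution–width law).** *For every admissible family with $m$ levels,*
$$\frac c\lambda\left(1+\frac{\min\{2^T,\sqrt n\}}m\right)\le k^\star\le C\lambda^{7/2}\left(1+\frac{\min\{2^T,\sqrt n\}}m\right).\tag{7}$$

For example, take phase-weight neurons with $T=\lceil A\log_2n\rceil$ and $t=\lceil a\log_2n\rceil$, for fixed $A,a>0$. Then
$$k^\star=n^{\max\{0,\ \min\{A,1/2\}-a\}+o(1)}.$$
Thus about $\frac12\log_2n$ student time steps can stand in for any $O(\log n)$ teacher time steps, at a polylogarithmic cost in width.

### 3.3 Consequences for Block-Wise Alignment

**Corollary 3.2 (Limit of alignment).** *On the block of Theorem 3.1, every student with $m$-level neurons and $km\log_2(km)\le c\sqrt n$ satisfies*
$$\|s_1-f_1(s_0)\|_{\rm rms}\ge\frac{c}{km\log_2(km)}.$$
*Its distance from the $T$-step teacher is at least this quantity minus $2^{-T}$.*

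Take $k=1$ and $m=2^t$. Plain conversion already has error at most $2^{-t}$. In the stated range, therefore, no alignment of weights or neuron parameters gains more than the equivalent of $\log_2t+O(1)$ time steps on this block.

**Corollary 3.3 (Accumulated error).** *Suppose $\|W_\ell\|_2\le\Lambda$ for all $\ell$, where $\Lambda\ge1$. Every student with effective resolution $T$ satisfies*
$$\|s_\ell-h_\ell\|_{\rm rms}\le2^{-T}\sum_{j=0}^{\ell-1}\Lambda^j,$$
*and its distance from the $T$-step teacher is at most twice this bound. In particular, let $0<\alpha<1$ and $T=\lceil\log_2(L\Lambda^L/\alpha)\rceil$. For inputs of at most $nT$ spikes, a depth-$L$ network of threshold gates with $O(n^{3/2}\lambda^{7/2})$ gates per block matches every $h_\ell$ to error $\alpha$.*

Exponential error propagation through depth thus costs only polynomial width. For this to happen, a block must read more than the aligned representation.

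**Proposition 3.1 (No saturation through the aligned representation).** *Let $x$ be uniform, let $h_0$ be given by the $T$-step code, and let $W_1=I$ and $b_1=0$. If the inputs of the student's first $m$-level neurons are affine functions of $h_0$ alone, then effective resolution $T$ requires $km\ge2^T/(16e)$.*

Proposition 3.1 adapts the classical cell-counting bound for oversampled quantization (Thao & Vetterli, 1996).

## 4 CONSTRUCTING THE STUDENT: SHORT DIGITS AND GATED CODES

### 4.1 Construction Overview

Every student block maintains a binary code $\beta\in\{0,1\}^N$ that is a linear function of its neuron outputs. The representation is in turn a linear function of $\beta$. A pre-activation $y$ of the next reference block is therefore affine in $\beta$, and
$$\sigma(y)=\mathbb I\{y\ge1\}+gy,\qquad g:=\mathbb I\{0\le y<1\}.\tag{8}$$
We expand $y$ into integer digits that are affine in $\beta$. We then multiply each digit by $g$ and encode the product in a few bits. These two operations must be done in the same layer.

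### 4.2 Short Digits through Randomized Rounding

Write $y=\sum_{i=0}^N\nu_i\beta_i$ with $\beta_0=1$. Fix an integer $P\ge1$ and a range $R=2^\rho \ge 2$. Draw independent variables $U_{ij}$, uniform on $[0,1)$, and set
$$I_j=\sum_{i=0}^N\lfloor2^j\nu_i+U_{ij}\rfloor\,\beta_i,\qquad j=0,\dots,P.\tag{9}$$
The digits are $d_0=I_0+R/2$ and $d_j=I_j-2I_{j-1}+R/2$ for $j\ge1$. They telescope:
$$\sum_{j=0}^P2^{-j}(d_j-R/2)=2^{-P}I_P.\tag{10}$$
For each fixed $\beta$, the error $I_j-2^jy$ is typically $O(\sqrt N)$, whatever the size of the weights. Hence $R$ needs to be only slightly larger than $\sqrt N$.

### 4.3 Gating and Encoding in One Layer

We add a tiny multiple of $y$ to the integer digit. This changes a threshold's output only when the digit ties with that threshold.

**Lemma 4.1 (Gated code).** *Let $R=2^\rho\ge\sqrt n$. Let $d$ and $y$ be affine functions on $\{0,1\}^N$, with $d$ integer-valued, and let $g=\mathbb I\{0\le y<1\}$. In any admissible family, there is a layer of at most $16(\rho+1)(1+R/m)$ neurons with the following property. At most $\rho+3$ binary-valued functions, each linear in the neuron outputs, have a linear combination $Z$ such that*
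$$0\le Z\le2Rg\ \text{ everywhere},\qquad Z=gd\ \text{ whenever }0\le d<R.$$

Let $Z_j$ be the function obtained from the digit $d_j$. The student outputs
$$\widehat\sigma=\mathbb I\{y\ge1\}+\sum_{j=0}^P2^{-j}(Z_j-gR/2).\tag{11}$$
The next block uses only the few binary functions from Lemma 4.1, together with $g$ and $\mathbb I\{y\ge1\}$. The code length therefore stays fixed as the depth grows.

## 5 SCOPE OF THE RESULTS

**Architecture.** The blocks in Equation 3 contain no attention or normalization. The results concern representation error and do not bound the running time of fine-tuning. The construction uses full-precision weights and membrane potentials.

**Depth.** Theorem 3.1 concerns one layer of neurons. It constrains students that are accurate at every block, but not deeper students that match only the final output.

**Constants and neurons.** The bounds are asymptotic, and their constants are too large to prescribe a resolution for current models. For uniform neurons with more than $n^{1/4}$ levels, the lower bound still holds, but we do not know whether it is attained. We also do not prove the upper bound for general $t$ under the geometric restriction on phase parameters.

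## 6 CONCLUSION

For feedforward clipped ReLU networks with spike inputs and admissible neurons, we have determined the width needed for block-wise transfer at equal depth, up to factors polynomial in $T$ and $\log n$. Below about $\frac12\log_2n$ target time steps, shifted copies of the student neuron are nearly optimal in the worst case, and alignment cannot do much better. Beyond that threshold, further precision has only polynomial cost in the number of time steps, provided that blocks exchange digits along with the aligned representation.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It reports no experiments.

## APPENDIX

## A RELATED WORKS

**Simulation by Threshold Networks.** Replacing an activation by a staircase preserves depth, at a cost linear in the inverse accuracy (Maass et al., 1991; Safran et al., 2024). Vardi & Shamir (2020) simulate depth-$L$ ReLU networks by polynomial-size threshold circuits of depth $3L+1$. Their circuits have polynomially bounded weights, which we do not require. Splitting a sum into short digit sums is classical in threshold-circuit arithmetic (Siu & Roychowdhury, 1994). Combining two tests by placing their linear forms at different scales is also classical; see Hansen & Podolskii (2010) and the account in Williams (2018). We use both ideas.

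**Lower Bounds.** Kane & Williams (2016) prove a nearly $n^{3/2}$ gate bound for depth-two threshold circuits computing Andreev's function. Our bound concerns real-valued approximation of a single ReLU layer, and it tracks the accuracy. It combines the random-group argument of Peres (2004) with an entropy inequality of the kind used by Russo & Zou (2016). Both ingredients are proved below. Thao & Vetterli (1996) count hyperplane cells for real inputs, which gives an error bound with no saturation.

**Transfer and Quantization.** Anonymous (2026) bounds the accumulation of conversion error and evaluates alignment empirically. Guo (2026) studies compensation of inherited error in layer-wise weight quantization, and Soltanalian (2026) studies when depth can replace precision. We keep the depth fixed and vary the number of neurons. To our knowledge, the threshold at $\sqrt n$ and the matching bounds in Equation 7 are new.

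## B PROOFS

### B.1 Proof of the lower bound

Suppose first that $n$ is a power of two. Let $H$ be an orthogonal Hadamard matrix, with entries $\pm n^{-1/2}$. Let $h_0=x$ be uniform on $\{0,1\}^n$, put $z=2x-\mathbf 1$, and take the block
$$f(x)=\sigma\big(Hx-\tfrac12H\mathbf 1\big)=\sigma(Hz/2).$$

Let $M$ be a power of two with $1024\le M\le n$. Split the coordinates into $M$ equal groups and choose one group $S$ uniformly. Let $x'$ be $x$ with the coordinates in $S$ flipped; it is again uniform. Write $z_S$ for $z$ with the entries outside $S$ set to zero, and define
$$u=\tfrac12Hz_{S^c},\qquad v=\tfrac12Hz_S,\qquad D=f(x)-f(x')=\sigma(u+v)-\sigma(u-v).$$
We test $D$ against the vector $\Xi$ with entries $\Xi_i=\operatorname{sgn}(v_i)u_i$, where $\operatorname{sgn}(0)=1$. Orthogonality gives
$$\|D\|^2\le4\|v\|^2=n/M,\qquad\|\Xi\|^2=\|u\|^2\le n/4.\tag{12}$$

**Lemma B.1 (The block responds to the flip).** *We have $\mathbb E\langle D,\Xi\rangle\ge n/(100\sqrt M)$.*

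*Proof.* A weighted sum $X$ of independent signs satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. Hölder's inequality then gives $\mathbb E|X|\ge(\mathbb EX^2/3)^{1/2}$.

Fix $i$, condition on $(S,z_S)$, and put $\delta=|v_i|$. Then $D_i\Xi_i=u_i\psi(u_i)$, where $\psi(a)$ is the length of $[a-\delta,a+\delta]\cap[0,1]$. The function $\psi$ is nonincreasing in $|a-\frac12|$, so $\psi(a)\ge\psi(-a)$ for $a\ge0$. For $\delta\le a\le1$, we have $\psi(a)\ge\delta$ and $\psi(-a)=0$. Since $u_i$ is conditionally symmetric,
$$\mathbb E[u_i\psi(u_i)]\ge\frac\delta2\,\mathbb E\big[|u_i|\,\mathbb I\{\delta\le|u_i|\le1\}\big]\ge\frac\delta2\big(\mathbb E|u_i|-\mathbb Eu_i^4-\delta\big).$$
Here $\mathbb Eu_i^2=(1-1/M)/4$. Thus $\mathbb E|u_i|\ge0.288$ and $\mathbb Eu_i^4\le3/16$, and the last expression is at least $\delta/20-\delta^2/2$.

Now remove the conditioning. Since $\mathbb Ev_i^2=1/(4M)$ and $M\ge1024$,
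$$\mathbb E[D_i\Xi_i]\ge\frac1{20\sqrt{12M}}-\frac1{8M}\ge\frac1{100\sqrt M}.$$
Summing over $i$ proves the claim. □

Write $\operatorname{Ent}$ for Shannon entropy in nats.

**Lemma B.2 (An accurate response has large entropy).** *Suppose $s:\{0,1\}^n\to\mathbb R^n$ satisfies $\|s-f\|_{\rm rms}\le1/(200\sqrt M)$. Then $\widehat D=s(x)-s(x')$ has $\operatorname{Ent}(\widehat D)\ge n/40000$.*

*Proof.* The triangle inequality gives $(\mathbb E\|\widehat D-D\|^2)^{1/2}\le\sqrt{n/M}/100$. By Equation 12, Lemma B.1 and Cauchy–Schwarz,
$$\mathbb E\langle\widehat D,\Xi\rangle\ge\frac n{200\sqrt M},\qquad\mathbb E\|\widehat D\|^2\le\frac{2n}M.\tag{13}$$

Given $(S,z_S)$, the vector $\Xi$ is the image of independent signs under a matrix of norm at most $\frac12$. Hence $\mathbb E\exp\langle\theta,\Xi\rangle\le\exp(\|\theta\|^2/8)$ for every $\theta\in\mathbb R^n$.

Let $w$ be a value of $\widehat D$ with probability $p_w>0$, and put $\bar\Xi_w=\mathbb E[\Xi\mid\widehat D=w]$. Jensen's inequality gives
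$$\langle\theta,\bar\Xi_w\rangle\le\|\theta\|^2/8+\ln(1/p_w).$$
Taking $\theta=4\bar\Xi_w$ yields $\|\bar\Xi_w\|^2\le\frac12\ln(1/p_w)$. Therefore
$$\big(\mathbb E\langle\widehat D,\Xi\rangle\big)^2\le\mathbb E\|\widehat D\|^2\sum_wp_w\|\bar\Xi_w\|^2\le\frac nM\operatorname{Ent}(\widehat D).$$
Comparison with Equation 13 completes the proof. □

**Lemma B.3 (Thresholds respond with little entropy).** *If $s$ is a function of $J$ halfspace indicators of $x$ that is affine in those indicators, then*
$$\operatorname{Ent}(\widehat D)\le JM^{-1/2}\ln(2e\sqrt M).$$

*Proof.* Let $\chi$ be one indicator. Multiply the $M$ groups of $z$ by independent uniform signs $\zeta_1,\dots,\zeta_M$, which preserves the law of $z$. For fixed $z$, the function $2\chi-1$ is monotone, in one direction or the other, in each $\zeta_i$. The probability that flipping $\zeta_i$ changes it is therefore $|\mathbb E_\zeta[(2\chi-1)\zeta_i]|$. By Bessel's inequality, the squares of these $M$ numbers sum to at most one. Their average is thus at most $p:=M^{-1/2}$.

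It follows that $\chi(x)-\chi(x')\in\{-1,0,1\}$ is nonzero with probability at most $p$. Its entropy is at most $p\ln(2e/p)$. The vector $\widehat D$ is determined by the $J$ such differences, so subadditivity of entropy proves the claim. □

*Proof of Theorem 3.1.* For general $n$, let $n'>n/2$ be the largest power of two not exceeding $n$. Place the block above in the first $n'$ coordinates and pad with zeros. On these coordinates the student's root mean squared error is at most $\sqrt2\,\alpha$.

Let $M$ be the largest power of two not exceeding $Y^2/80000$. Since $Y\ge2^{14}$,
$$1024\le M\le n',\qquad\sqrt2\,\alpha\le\frac1{200\sqrt M},\qquad\frac Y{400}\le\sqrt M\le Y.$$
An $m$-level neuron is an affine combination of at most $m-1$ half-line indicators. Hence $s_1$ is affine in $J\le knm\le2kn'm$ halfspace indicators. Lemmas B.2 and B.3, applied in dimension $n'$, give
$$2km\ge\frac{\sqrt M}{40000\ln(2e\sqrt M)}\ge\frac{Y}{400\cdot40000\,\ln(2eY)}.$$
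This is Equation 5. □

### B.2 Gated codes

*Proof of Lemma 4.1.* Choose $\epsilon>0$ with $\epsilon(|y|+1)<\frac14$ on the whole cube. Write $\operatorname{bit}_i(p)$ for the coefficient of $2^i$ in a nonnegative integer $p$.

**Phase-weight neurons.** Put $\kappa=\min\{t-1,\rho\}$ and $B=2^\kappa$. Define a neuron $\phi_*$ as follows. Its first $\kappa$ steps have thresholds and resets $2^{\kappa-1},\dots,2^0$. Step $\kappa+1$ has threshold $\frac12$ and output weight one. All other output weights are zero.

For $0\le i<\kappa$, obtain $\phi_i$ from $\phi_*$ by two changes. Replace the reset $2^i$ by $2^i-\frac14$, and replace the threshold at step $\kappa+1$ by $\frac34$.

Consider an input $p+\omega$, where $p$ is an integer and $\frac14<\omega<\frac34$. If $p<0$, each of these neurons outputs zero. If $p\ge B$, the first $\kappa+1$ steps all fire, and each neuron outputs one.

Suppose $0\le p<B$. The fractional part of the potential stays in $\{\omega,\omega+\frac14\}\subset(0,1)$, so the first $\kappa$ spikes are the binary digits of $p$. The remaining potential is $\omega$ for $\phi_*$ and $\omega+\frac14\operatorname{bit}_i(p)$ for $\phi_i$. Thus
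$$\phi_*(p+\omega)=\mathbb I\{\omega\ge\tfrac12\},\qquad\phi_i(p+\omega)=\operatorname{bit}_i(p)\,\mathbb I\{\omega\ge\tfrac12\}.$$

Set $\omega_0=\frac12+\epsilon y$ and $\omega_1=\frac12+\epsilon(y-1)$. For $a=0,\dots,R/B-1$, take $p=d-aB$ and subtract the outputs at $p+\omega_0$ and $p+\omega_1$. The differences are
$$g\,\mathbb I\{aB\le d<(a+1)B\}\qquad\text{and}\qquad g\,\mathbb I\{aB\le d<(a+1)B\}\operatorname{bit}_i(d),\quad i<\kappa.$$
The bits of $d$ with index at least $\kappa$ are constant on each such interval. Hence all the functions
$$\gamma_i=g\,\mathbb I\{0\le d<R\}\operatorname{bit}_i(d),\qquad0\le i<\rho,$$
are sums of these differences. Take $Z=\sum_i2^i\gamma_i$. The number of neurons is $2(\kappa+1)R/B\le2(\rho+1)(1+2R/m)$.

**Uniform neurons.** Put $\mu=m-1$. For integers $a$ and $q\ge1$, Equation 2 gives
$$G_m\!\left(\frac{d-a+\epsilon y}q\right)-G_m\!\left(\frac{d-a+\epsilon(y-1)}q\right)=g\,\mathbb I\big\{d\in\{a+q,\dots,a+\mu q\}\big\}.$$
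Indeed, the $j$-th terms of the two sums agree unless $d=a+jq$, in which case their difference is $g$.

Let $R'=\mu^2\lceil R/\mu^2\rceil$. Admissibility gives $\mu^2\le\sqrt n\le R$, so $R\le R'\le2R$. Partition $\{0,\dots,R'-1\}$ into $\mu$-term progressions in two ways, once with difference $1$ and once with difference $\mu$. The quotient $\lfloor d/\mu\rfloor$ is constant on each set of the first partition. The remainder $d\bmod\mu$ is constant on each set of the second.

Consequently, $4R'/\mu\le16R/m$ neurons linearly produce every bit of the quotient and the remainder, multiplied by $g\,\mathbb I\{0\le d<R'\}$. There are at most $\log_2R'+2\le\rho+3$ such bits. A linear combination of them equals $Z=gd\,\mathbb I\{0\le d<R'\}$, as required. □

### B.3 Proof of the upper bound

*Proof of Theorem 3.2.* Let $R=2^\rho$ be the least power of two that is at least $2^{10}\sqrt n\,\lambda^{3/2}$, and set
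$$P=T+\rho,\qquad N=n\big(2+(P+1)(\rho+3)\big).$$
Since $\lambda\ge2$, we have $\rho\le13\lambda$, and both $P+1$ and $\rho+3$ are at most $26\lambda$. Hence $N+1\le845\,n\lambda^2$, and
$$\frac{R^2}{18(N+1)}\ge65\lambda\ge\ln\big(64(P+1)R^24^T\big).\tag{14}$$
Also $N\ge nT$, so the input padded with zeros is an initial code.

**One block.** Suppose the earlier blocks have been fixed, with code $\beta\in\{0,1\}^N$ and with $s_{\ell-1}$ linear in $\beta$. For each coordinate $y$ of $W_\ell s_{\ell-1}+b_\ell$, form the digits of Section 4.2 and apply Lemma 4.1 to each digit.

Two more neurons supply $\mathbb I\{y\ge0\}$ and $\mathbb I\{y\ge1\}$. A phase-weight neuron does this with its first spike. A uniform neuron does it because, for $a\in\{0,1\}$ and all sufficiently large $K$,
$$G_m\big(K(y-a)+m-1\big)=(m-1)\,\mathbb I\{y\ge a\}$$
on the finite cube.

The new code consists of $g$, $\mathbb I\{y\ge1\}$ and the binary functions from Lemma 4.1, for all $n$ coordinates. It has at most $N$ entries, and we pad it with zeros. Equation 11 defines the coordinates of $s_\ell$ as linear functions of this code. All neuron inputs are affine in $\beta$, and hence in the preceding neuron outputs. These properties hold for every outcome of the rounding.

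**Error.** Fix $\beta$ and one coordinate $y$. If $g=0$, then every $Z_j$ vanishes and $\widehat\sigma=\sigma(y)$. Suppose $g=1$.

The error $\xi_j=I_j-2^jy$ is a sum of $N+1$ independent centered variables, each lying in an interval of length one. By Hoeffding's inequality,
$$\Pr\Big(\max_{j}|\xi_j|\ge R/6\Big)\le2(P+1)\exp\left(-\frac{R^2}{18(N+1)}\right)\le\frac{4^{-T}}{32R^2},$$
where the last step uses Equation 14.

Outside this event,
$$|d_0-R/2|=|y+\xi_0|<R/2,\qquad|d_j-R/2|=|\xi_j-2\xi_{j-1}|<R/2\quad(j\ge1).$$
Thus $Z_j=d_j$ for all $j$. Equation 10 then gives $|\widehat\sigma-y|=2^{-P}|\xi_P|\le2^{-T}/6$.

On the exceptional event, the bound $0\le Z_j\le2R$ still gives $|\widehat\sigma-y|\le3R+1\le4R$. Therefore, for every $\beta$,
$$\mathbb E_U(\widehat\sigma-\sigma(y))^2\le\frac{4^{-T}}{36}+\frac{4^{-T}}2\le4^{-T}.$$

Average over the distribution of $\beta$ and sum over coordinates. Some fixed outcome of the rounding then satisfies Equation 4 at block $\ell$. Fix that outcome and continue to block $\ell+1$.

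**Width.** Each coordinate uses at most
$$2+16(P+1)(\rho+1)(1+R/m)\le C\lambda^{7/2}(1+\sqrt n/m)$$
neurons. This proves Equation 6. □

### B.4 Proofs of the consequences

*Proof of Corollary 3.1.* Put $Y=\min\{2^T,\sqrt n\}$. If $Y\ge2^{14}$, Theorem 3.1 gives $k^\star\ge cY/(m\lambda)$. Together with $k^\star\ge1$, this proves the lower bound. If $Y<2^{14}$, the inequality $k^\star\ge1$ suffices after decreasing $c$.

For the upper bound, use Theorem 3.2 when $2^T\ge\sqrt n$. Otherwise put $\mu=m-1$, $k=\lceil2^T/\mu\rceil$ and $J=k\mu$. The function
$$\frac1J\sum_{a=0}^{k-1}G_m(Jy-a\mu)=\frac1JG_{J+1}(Jy)$$
is within $1/J\le2^{-T}$ of $\sigma(y)$. It uses $k\le1+2^{T+1}/m$ neurons. □

*Proof of Corollary 3.2.* Let $\alpha>0$ be any upper bound on the error, and put $Y=\min\{1/\alpha,\sqrt n\}$. Either $Y<2^{14}$ or Equation 5 holds. Both cases give $Y\le Ckm\log_2(km)$. With $c<1/C$, the hypothesis forces $Y<\sqrt n$, so $Y=1/\alpha$. This proves the first claim. The second follows from the triangle inequality. □

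*Proof of Corollary 3.3.* Each $f_\ell$ is $\Lambda$-Lipschitz, so Equation 4 gives
$$\|s_\ell-h_\ell\|_{\rm rms}\le\Lambda\|s_{\ell-1}-h_{\ell-1}\|_{\rm rms}+2^{-T}.$$
Iterate from $s_0=h_0$. The teacher obeys the same recursion, which gives the comparison with the student. The final statement is Theorem 3.2 with $t=1$. □

*Proof of Proposition 3.1.* The vector $s_1$ is determined by $J=knm$ halfspace indicators of $h_0\in\mathbb R^n$, allowing repetitions.

No $n+1$ halfspaces in $\mathbb R^n$ realize all membership patterns. To see this, take a nontrivial linear dependence among their normals. A point whose memberships follow the signs of the coefficients, and a point with the opposite memberships, would contradict this dependence. The Sauer–Shelah lemma therefore bounds the number of values of $s_1$ by
$$\sum_{i=0}^n\binom Ji\le(ekm)^n.$$

The target $f_1(h_0)=h_0$ is uniform on $2^{Tn}$ points of a grid with spacing $2^{-T}$. By Markov's inequality, at least half of these points lie within $\sqrt{2n}\,2^{-T}$ of a value of $s_1$.

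Fix one such value. The grid cubes centered at the nearby points lie in a ball of radius $(\sqrt2+\frac12)\sqrt n\,2^{-T}$. A ball of radius $a\sqrt n$ has volume at most $(2\pi ea^2)^{n/2}$, so there are at most $8^n$ such points. Hence $(8ekm)^n\ge2^{Tn}/2$, which gives $km\ge2^T/(16e)$. □
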